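\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsthm,amssymb,amsmath,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{Substochastic Monte Carlo on Random Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jarret and Lackey constructed combs on which Substochastic Monte Carlo (SSMC) finds the deepest leaf exponentially faster than two versions of ``Go-with-the-Winners'' (GWW). In this paper we ask what these three algorithms do on a typical tree, and we determine the population that each one needs.

On a uniformly random binary tree with $n$ nodes, we show that (1) SSMC needs $\Theta(n)$ walkers, (2) GWW needs $\exp(\Theta(n^{1/4}))$ walkers, and (3) the version of GWW that sends stuck walkers to uniformly chosen occupied nodes needs only $\Theta(\sqrt n\log n)$. Thus one of the two comb separations is typical and the other is reversed. We also show that (4) on a supercritical Galton--Watson tree with leaves, mean offspring $m$ and maximal offspring $\Delta$, SSMC needs $(\log D)^{2-\log m/\log\Delta+o(1)}$ walkers to reach depth $D$, while GWW needs at least a power of $D$ whenever nodes can have exactly one child.
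\end{abstract}

\section{Introduction}

In 1994, Aldous and Vazirani proposed ``Go-with-the-Winners'' (GWW) as a way of driving a population of walkers to the bottom of a tree \cite{AV}. Walkers step to random children, and those stuck at leaves are replaced by copies of the others. Jarret and Lackey later recovered GWW as a limit of Substochastic Monte Carlo (SSMC), a family of algorithms modeled on Fleming--Viot processes \cite{JL}. They compared three rules for tree search: GWW, SSMC with equal edge weights, and a variant of GWW that treats all occupied nodes alike, which we call GWW$^*$. On suitable combs SSMC is exponentially better than both of the others.

Those combs were designed to defeat GWW, so it is natural to ask whether they are representative. We answer this for a uniformly random binary tree with $n$ nodes, and more generally for size-conditioned critical Galton--Watson trees of bounded degree. We find that (1) SSMC needs order $n$ walkers, so that a typical tree is already a worst case for it, (2) GWW needs $\exp(\Theta(n^{1/4}))$ walkers, as does every other unequal weighting of edges by degree, and (3) GWW$^*$, which loses on the combs, is the best of the three and needs order $\sqrt n\log n$. Finally, (4) an exponential gap between the populations of SSMC and GWW persists on supercritical trees, where we identify the exponent for SSMC. These results compare population rules with one another. We make no claim that they beat backtracking on the same trees.

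Earlier analyses give sufficient population sizes in terms of an imbalance or variance parameter \cite{AV,DM,CDG,Gol}, and lower bounds on specially built instances \cite{JL,Gol}. A large variance does not by itself imply that a search fails, so the former do not yield lower bounds. On random trees, the closest work we know is that of Vaisman and Kroese \cite{VK}, who analyze a many-walker version of Knuth's estimator of tree size \cite{Knuth}, and that of Topchi\u{\i} and of Couronn\'e and Gerin (see \cite{CG}), which shows that a supercritical tree cut back to $N$ distinct nodes per level survives for a time exponential in $N$. In our setting walkers pile up on the same nodes, and this is what decides the answer.

Our upper bounds for SSMC and GWW on critical trees use the standard unbiased estimator of a Feynman--Kac normalizing constant \cite{DM}. Our lower bounds there come from measuring how long two lineages can both stay occupied. They use size-biasing along two lines of descent \cite{LPP,HR} and, for SSMC, the heterozygosity of population genetics. The time scale $\log^2N$ that we find for GWW is familiar from branching random walks with selection \cite{BD,BG}, although we use no results about them.

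In Sections \ref{sec:SSMC} and \ref{sec:GWW}, we define the algorithms and bound their failure probabilities on a fixed tree. In Section \ref{sec:random}, we bound the depth that a population can reach in a random tree. In Section \ref{sec:speedups}, we combine these bounds to prove (1)--(3), and in Section \ref{sec:beyond} we prove (4).

\section{Substochastic Monte Carlo}\label{sec:SSMC}

Let $T$ be a rooted tree in which each node $x$ has $d(x)\le\Delta$ children. We write $V_t$ for the nodes of depth $t$ and $Z_t=|V_t|$. All of our algorithms start $N$ walkers at the root and have every walker in $V_t$ at stage $t$. For $x\in V_t$, let $\eta(x)$ be the number of walkers at $x$ at stage $t$, and call $x$ \emph{occupied} if $\eta(x)>0$. If the algorithm halts before stage $t$, then $\eta(x)=0$. A run \emph{succeeds} if a node of maximal depth is occupied.

Fix a weight function $g:\{1,\dots,\Delta\}\to(0,\infty)$.

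\begin{alg}\label{alg:g}
At stage $t$, halt if every occupied node is a leaf. Otherwise let $\Gamma_t$ be the largest value of $d(x)g(d(x))$ over the occupied nonleaves. Independently, each walker at a nonleaf $x$ moves to each child of $x$ with probability
\[
q_x=g(d(x))/\Gamma_t,
\]
and dies with the remaining probability. Walkers at leaves die. Each dead walker then independently takes the new position of a uniformly chosen walker that moved.
\end{alg}

We call the walkers that moved \emph{movers} and denote their number by $M_t$. The choice of $\Gamma_t$ ensures that $M_t\ge1$. Note that $q_0\le q_x\le 1/d(x)$, where $q_0=\min g/(\Delta\max g)$.

The case $g\equiv1$ is the last algorithm of \cite[Section 4]{JL}, the one used there on combs, and this is what we mean by SSMC. A general $g$ corresponds to the process of \cite[Theorem 2]{JL} with rates that depend on the number of children. That process gives $x\in V_t$ probability proportional to $w(x)$, the product of $g(d(x'))$ over the strict ancestors $x'$ of $x$.

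The following bound is a second moment argument in the manner of \cite{AV,CDG}.

\begin{proposition}\label{prop:upper}
Let $v_0,\dots,v_D$ be a path descending from the root of a fixed tree. Under Algorithm \ref{alg:g},
\[
\P(\eta(v_D)=0)\le\frac{4}{q_0N}\sum_{t<D}\sum_{x\in V_t}\frac{w(x)}{w(v_t)}.
\]
In particular, SSMC fails with probability at most $4\Delta n/N$ on every tree with $n$ nodes.
\end{proposition}

\begin{proof}
Set $\gamma_0=1$ and $\gamma_{t+1}=\gamma_t\Gamma_tM_t/N$, with $\gamma_{t+1}=0$ once the algorithm halts. For $x\in V_t$ let
\[
b(x)=\frac{\gamma_t}{Nw(x)},\qquad Y(x)=b(x)\eta(x).
\]
Condition on the run up to stage $t$, and let $y$ be a child of an occupied $x\in V_t$. The number $a$ of movers arriving at $y$ is $\mathrm{Bin}(\eta(x),q_x)$. Given all the moves,
\[
\eta(y)=a+\mathrm{Bin}(N-M_t,\,a/M_t),\qquad Y(y)=\frac{b(x)}{q_x}\,\frac{M_t}{N}\,\eta(y).
\]
So, given the moves, $Y(y)$ has mean $b(x)a/q_x$ and variance at most $b(x)^2a/q_x^2$. Averaging over the moves, $Y(y)$ has mean $Y(x)$ and variance at most $2b(x)Y(x)/q_0$. This also holds if $x$ is unoccupied, as then $Y(x)=Y(y)=0$.

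Hence $Y$ is a martingale of mean $1$ along every path. Since $\gamma_t=\sum_{x\in V_t}w(x)Y(x)$, we get $\E\gamma_t=\sum_{x\in V_t}w(x)$. Now stop $Y(v_t)$ when it first exceeds $2$. At time $D$ the stopped martingale has variance at most $(4/q_0)\sum_{t<D}\E\, b(v_t)$. If $\eta(v_D)=0$, it ends at distance at least $1$ from its mean. Chebyshev's inequality gives the bound. For SSMC, $w\equiv1$ and $q_0=1/\Delta$.
\end{proof}

\section{Go-with-the-winners}\label{sec:GWW}

Taking $g(d)=1/d$ in Algorithm \ref{alg:g} gives $\Gamma_t=1$, so that only walkers at leaves die. This is GWW. The variant GWW$^*$ of \cite[Section 3]{JL} differs in where it puts the dead walkers.

\begin{alg}\label{alg:star}
At stage $t$, halt if every occupied node is a leaf. Otherwise each walker at a nonleaf moves to an independent, uniformly chosen child. Each walker at a leaf then independently jumps to a node chosen uniformly from those that received a mover.
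\end{alg}

To analyze GWW$^*$, consider a single walker that steps to a uniform child when it can, and jumps from a leaf in $V_t$ to a uniform node of $V_{t+1}$. Let $\pi(x)$ be the probability that it visits $x$, and let $\lambda_t$ be the sum of $\pi$ over the leaves in $V_t$. For a child $y$ of $x\in V_t$,
\begin{equation}\label{eq:pi}
\pi(y)=\frac{\pi(x)}{d(x)}+\frac{\lambda_t}{Z_{t+1}}.
\end{equation}

\begin{proposition}\label{prop:star}
On a fixed tree with $n$ nodes, GWW$^*$ fails with probability at most $n\exp(-N\min_x\pi(x)/\Delta)$.
\end{proposition}

\begin{proof}
Run $N$ independent copies of the single walker. They can be coupled to agree with GWW$^*$ for as long as every node receives a walker from its parent. A given child of $x$ receives no walker from $x$ with probability $(1-\pi(x)/d(x))^N$. Now take a union bound.
\end{proof}

\section{The random tree}\label{sec:random}

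From now on $T$ is a Galton--Watson tree with offspring law $(p_0,\dots,p_\Delta)$, where $\Delta\ge2$ and $p_0,p_\Delta>0$. The symbol $\P$ covers both the tree and the algorithm. We let $\F_t$ record the tree down to depth $t$ and the run up to stage $t$. The offspring numbers of the nodes in $V_t$ are then independent given $\F_t$, each with law $p$. The letters $c,C$ denote positive constants that depend only on $p$, $g$ and any other parameters that we have fixed.

Until Section \ref{sec:beyond}, the offspring law has mean $1$ and variance $\sigma^2$. We write $\P_n=\P(\,\cdot\mid |T|=n)$ and consider only those $n$ for which this is defined. The law $(\frac14,\frac12,\frac14)$ gives the uniformly random binary tree. We call the weights \emph{equal} if $g$ is constant on $\{d\ge1:p_d>0\}$, in which case Algorithm \ref{alg:g} is SSMC, and \emph{unequal} otherwise. GWW has unequal weights unless all nonleaves have the same number of children.

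Let $H$ be the height of $T$, let $W=\max_tZ_t$, and let $F(i,s)$ be the probability that $i$ independent copies of $T$ have $s$ nodes in total. We use the following known estimates:
\begin{gather}
\P(Z_t>0)\le C/t,\qquad \P(|T|=n)\ge cn^{-3/2},\qquad F(i,s)\le Cis^{-3/2},\label{eq:classical}\\
\P_n(H\ge h)+\P_n(W\ge h)\le Ce^{-ch^2/n}.\label{eq:tails}
\end{gather}
The first is Kolmogorov's estimate (see \cite{LPP}). The next two follow from the Otter--Dwass formula and the local limit theorem \cite[(2.3)--(2.5)]{ADJ}. The bound \eqref{eq:tails} is \cite[Theorems 1.1 and 1.2]{ADJ}.

We begin with the competition between two lineages. Condition on $\F_t$ and let $x\ne y$ be occupied nodes of $V_t$, holding $k$ and $k'$ walkers. Let $\widehat\E$ denote expectation over the next stage when $d(x)$ and $d(y)$ are drawn independently from the size-biased law $\widehat p_d=dp_d$, all other offspring numbers keeping the law $p$. Let $x_1,y_1$ be the first children of $x,y$. The functions $\varphi$ below are defined to be $0$ when either argument is $0$.

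\begin{lemma}\label{lem:pair}
Under Algorithm \ref{alg:g} the following hold, wherever the other walkers are.
\begin{enumerate}
\item For equal weights and $\varphi(k,k')=kk'/(k+k')^2$,
\[
\widehat\E\,\varphi(\eta(x_1),\eta(y_1))\le\varphi(k,k')-\frac{c\,kk'}{(k+k')^3}.
\]
\item For unequal weights and $\varphi(k,k')=L^2-\log^2(k/k')$, where $L=A\log(2N)$ and $A$ is a large enough constant,
\[
\widehat\E\,\varphi(\eta(x_1),\eta(y_1))\le\varphi(k,k')-c.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=k+k'$. Given all the offspring numbers, the numbers $a$ and $b$ of movers arriving at $x_1$ and $y_1$ are independent, with laws $\mathrm{Bin}(k,q_x)$ and $\mathrm{Bin}(k',q_y)$.

We first dispose of the copying step. If $ab=0$, then $\varphi$ is still $0$ after copying. Otherwise, given the moves and the total number of copies that land on $\{x_1,y_1\}$, the share $\rho=\eta(x_1)/(\eta(x_1)+\eta(y_1))$ has mean $a/(a+b)$. Both choices of $\varphi$ are concave functions of $\rho\in(0,1)$. The first is $\rho(1-\rho)$. The second is $L^2-f^2$ with $f=\log(\rho/(1-\rho))$, and $f''$ has the sign of $f$. By Jensen's inequality, it suffices to bound $\widehat\E\varphi(a,b)$.

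For equal weights $q_x=q_y$. Given $a+b=s\ge1$, the arriving movers form a uniform $s$-subset of the $r$ walkers, and so $\varphi(a,b)$ has conditional mean
\[
\varphi(k,k')\,\frac{1-1/s}{1-1/r}.
\]
The last factor is at most $1$, and it is at most $1-\frac1{2r}$ if $s\le 2r/3$. With probability $\widehat p_\Delta$ we have $d(x)=\Delta$. In that case $q_x\le\frac12$, and Markov's inequality gives $s\le2r/3$ with probability at least $\frac14$. This proves the first claim.

For unequal weights, fix all the offspring numbers and put $\mu=kq_x$, $\mu'=k'q_y$ and $u=\log(\mu/\mu')$. Then $|u|\le\log(r/q_0)\le L-1$ if $A$ is large. Suppose that $u\ge0$, the other case being symmetric, so that $\mu\ge q_0r/2$. We claim that
\begin{equation}\label{eq:tangent}
\varphi(a,b)\le L^2-u^2-2u+2u\,\frac{b\mu}{a\mu'}\,\mathbf 1_{\{a\ge1\}}.
\end{equation}
If $ab=0$, this holds because $L\ge u+1$. Otherwise write $\log(a/b)=u+\delta$ and use $(u+\delta)^2\ge u^2+2u(1-e^{-\delta})$. Since $\frac1a\le\frac1{a+1}+\frac3{(a+1)(a+2)}$ for $a\ge1$, the binomial law gives $\E[a^{-1};a\ge1]\le\mu^{-1}+3\mu^{-2}$. By independence, \eqref{eq:tangent} yields
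\[
\E\varphi(a,b)\le L^2-u^2+6u/\mu\le L^2-u^2+C\,\frac{\log r}{r}.
\]
Now average over the offspring numbers. The normalization $\Gamma_t$ cancels from $u$, leaving
\[
u=\log(k/k')+\log g(d(x))-\log g(d(y)).
\]
Thus $\widehat\E u^2=\log^2(k/k')+2v$, where $v>0$ is the variance of $\log g$ under $\widehat p$. It follows that $\widehat\E\varphi(a,b)\le\varphi(k,k')-v$ whenever $r\ge r_0$, for a constant $r_0$ that does not depend on $A$. If $r<r_0$, then $a=0$ with probability at least $\widehat p_\Delta2^{-r_0}$. For large $A$ we then have
\[
\widehat\E\varphi(a,b)\le(1-\widehat p_\Delta2^{-r_0})L^2\le L^2-\log^2r_0-v\le\varphi(k,k')-v.\qedhere
\]
\end{proof}

We attach to each algorithm a length
\begin{equation}\label{eq:ell}
\ell=\begin{cases}
\sqrt N&\text{for SSMC,}\\
\log^2(2N)&\text{for Algorithm \ref{alg:g} with unequal weights,}\\
N/\log(2N)&\text{for GWW$^*$.}
\end{cases}
\end{equation}
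A node has on average one descendant in each later generation. The next lemma says that after order $\ell$ generations, the population has lost half of them.

\begin{lemma}\label{lem:half}
The expected number of occupied nodes in $V_t$ is at most $2e^{-ct/\ell}$.
\end{lemma}

\begin{proof}
Condition on the past up to some stage, renumber that stage as $0$, and fix an occupied node at that stage. Let $K_t$ be the number of its occupied descendants $t$ levels below. We will find $\tau\le C\ell$, not depending on the past, with $\E K_\tau\le\frac12$. Every occupied node has an occupied parent, so iterating this bound proves the lemma. For the same reason $\E K_t$ is nonincreasing and at most $1$. By \eqref{eq:classical}, $\P(K_t>0)\le C/t$.

For Algorithm \ref{alg:g}, take $\varphi$ from Lemma \ref{lem:pair} and let
\[
\Psi_t=\sum_{x\ne y}\varphi(\eta(x),\eta(y))\ge0,
\]
summed over ordered pairs of the $K_t$ nodes. Note that $\Psi_0=0$. A pair at the next level consists either of siblings or of children of distinct nodes $x,y$. In the second case there are $d(x)d(y)$ such pairs, and by symmetry they all contribute the same conditional mean. Therefore
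\begin{equation}\label{eq:Psi}
\E[\Psi_{t+1}\mid\F_t]\le\sigma^2(\max\varphi)K_t+\sum_{x\ne y}\widehat\E\,\varphi(\eta(x_1),\eta(y_1)).
\end{equation}

With unequal weights, the right side is at most $\Psi_t+\sigma^2L^2K_t-cK_t(K_t-1)$. Summing over $t<\tau$ gives $\sum_{t<\tau}\E K_t^2\le CL^2\tau$. Hence some $t\in[\tau/2,\tau)$ has $\E K_t^2\le CL^2$, and
\[
\E K_\tau\le\E K_t\le\big(\E K_t^2\;\P(K_t>0)\big)^{1/2}\le CL/\sqrt\tau .
\]
This is at most $\frac12$ when $\tau$ is a large multiple of $\log^2(2N)$.

With equal weights, suppose $K_t\ge1$ and let $n_i$ count those of the $K_t$ nodes with $2^i\le\eta<2^{i+1}$. At least half of the $K_t$ nodes hold at most $2N/K_t$ walkers. Summing over the $i$ with $2^i\le2N/K_t$ and using the Cauchy--Schwarz inequality,
\[
\sum_{x,y}\frac{\eta(x)\eta(y)}{(\eta(x)+\eta(y))^3}\ge\frac1{64}\sum_i\frac{n_i^2}{2^i}\ge\frac1{64}\,\frac{(K_t/2)^2}{4N/K_t}.
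\]
The terms with $x=y$ contribute at most $K_t$. So the right side of \eqref{eq:Psi} is at most $\Psi_t+CK_t-cK_t^3/N$. As before, some $t\in[\tau/2,\tau)$ has $\E K_t^3\le CN$. H\"older's inequality gives $\E K_\tau\le CN^{1/3}\tau^{-2/3}$, which is at most $\frac12$ when $\tau$ is a large multiple of $\sqrt N$.

For GWW$^*$, if $d(x)=\Delta$ then the first child of $x$ receives no mover with probability at least $2^{-\eta(x)}$. By convexity,
\[
\E[K_{t+1}\mid\F_t]\le K_t-p_\Delta K_t2^{-N/K_t},
\]
where the last term is $0$ if $K_t=0$. Hence some $t\in[\tau/2,\tau)$ has $\E[K_t2^{-N/K_t}]\le C/\tau$. Splitting according to whether $K_t\le\epsilon\tau$, we obtain
\[
\E K_\tau\le C\epsilon+C\,2^{N/(\epsilon\tau)}/\tau .
\]
Fix $\epsilon$ so that the first term is at most $\frac14$. When $\tau$ is a large multiple of $N/\log(2N)$, we have $2^{N/(\epsilon\tau)}\le\sqrt{2N}$ and the second term is also at most $\frac14$.
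\end{proof}

\begin{theorem}\label{thm:depth}
For each algorithm in \eqref{eq:ell} and all $n,N,t\ge1$,
\[
\P_n(\text{a node of depth $2t$ is occupied})\le C\left(\frac{\sqrt n}{t}\right)^3e^{-ct/\ell}.
\]
If $\ell=o(\sqrt n)$, then $\P_n(\text{success})\to0$.
\end{theorem}

\begin{proof}
If depth $2t$ is reached, then some occupied $x\in V_t$ has a subtree of height at least $t$. Under $\P$, condition on $\F_t$ and on the subtrees of the other nodes of $V_t$. The subtree of $x$ is an independent copy of $T$, and the event $|T|=n$ prescribes its size $s$. By \eqref{eq:classical} and \eqref{eq:tails}, whatever the value of $s$,
\[
\P(|T|=s,\ H\ge t)\le Cs^{-3/2}e^{-ct^2/s}\le Ct^{-3}.
\]
Sum over occupied $x$ using Lemma \ref{lem:half}, and divide by $\P(|T|=n)$. This proves the bound.

Now take $t=\lfloor\delta\sqrt n\rfloor$. Since $(H+1)W\ge n$, \eqref{eq:tails} gives $\P_n(H<2t)\le Ce^{-c/\delta^2}$. If $\ell=o(\sqrt n)$, this bounds the upper limit of the success probability, and $\delta>0$ is arbitrary.
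\end{proof}

\section{Speedups}\label{sec:speedups}

We now let $N$ depend on $n$. The probabilities below are averaged over the tree. Because their limits are $0$ or $1$, the same limits hold for the success probability on a given tree, outside a set of trees of vanishing probability.

\subsection{Equal weights}

\begin{theorem}\label{thm:SSMC}
For SSMC, $\P_n(\text{success})\to1$ if $N/n\to\infty$, and $\P_n(\text{success})\to0$ if $N/n\to0$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:upper}, and Theorem \ref{thm:depth} with $\ell=\sqrt N$.
\end{proof}

Since Proposition \ref{prop:upper} holds on every tree, a random tree is as hard for SSMC as any tree of the same size and degree bound. The population it needs is of the order of the square of the tree's width.

\subsection{Unequal weights}

\begin{theorem}\label{thm:GWW}
Consider Algorithm \ref{alg:g} with unequal weights, for instance GWW on the uniformly random binary tree. Then $\P_n(\text{success})\to1$ if $n^{-1/4}\log N\to\infty$, and $\P_n(\text{success})\to0$ if $n^{-1/4}\log N\to0$.
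\end{theorem}

\begin{proof}
The second claim is Theorem \ref{thm:depth} with $\ell=\log^2(2N)$.

For the first we use the following case of a theorem of Marckert \cite[Theorem 1]{Mar}. Take a critical offspring law of bounded support with $p_1\ne1$. Label the root by $S=0$, and label each child $y$ of $x$ by $S(y)=S(x)+f(d(x))$. If $\sum_ddp_df(d)=0$ and $\sum_ddp_df(d)^2>0$, then under $\P_n$ the labels in depth-first order, divided by $n^{1/4}$, converge in law in the uniform topology to a multiple of the head of the Brownian snake. In particular $n^{-1/4}\max|S|$ is tight.

We take $f(d)=\log g(d)-\nu$ with $\nu=\sum_ddp_d\log g(d)$. Then $S(x)=\log w(x)-\nu t$ on $V_t$, so any two nodes of the same depth have weight ratio at most $e^{2\max|S|}$. By Proposition \ref{prop:upper}, the failure probability given the tree is at most $Cne^{2\max|S|}/N$. This tends to $0$ in probability.
\end{proof}

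In other words, equal weights are the only fixed degree-dependent choice for which Algorithm \ref{alg:g} works with a polynomial population. Restarting does not remove the gap.

\begin{corollary}\label{cor:restart}
Suppose that Algorithm \ref{alg:g} with unequal weights is run up to $B$ times on the same tree, with adaptively chosen populations of size at most $B$. If $\log B=o(n^{1/6})$, then the probability under $\P_n$ that some run succeeds tends to $0$.
\end{corollary}

\begin{proof}
Take $t=\lfloor\delta\sqrt n\rfloor$ and a union bound over the $B$ runs and the $B$ sizes. By Theorem \ref{thm:depth}, some run reaches depth $2t$ with probability at most $CB^2\delta^{-3}\exp(-c\delta\sqrt n/\log^2(2B))\to0$. Conclude as in that theorem.
\end{proof}

We do not know whether $1/6$ can be raised to $1/4$ in this corollary.

\subsection{Jumping to occupied nodes}

The second term of \eqref{eq:pi} gives every node of a level the same amount of fresh probability. On a random tree leaves are common enough that no node falls far behind.

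\begin{lemma}\label{lem:pi}
With $\P_n$-probability tending to $1$, every node has $\pi(x)\ge\min\{p_0/(2W),\,n^{-1/2}\}$.
\end{lemma}

The proof is in Appendix \ref{app:pi}.

\begin{theorem}\label{thm:star}
For GWW$^*$, $\P_n(\text{success})\to1$ if $N/(\sqrt n\log n)\to\infty$, and $\P_n(\text{success})\to0$ if $N/(\sqrt n\log n)\to0$.
\end{theorem}

\begin{proof}
By \eqref{eq:tails}, $W/\sqrt n$ is tight, so the first claim follows from Proposition \ref{prop:star} and Lemma \ref{lem:pi}. If $N=o(\sqrt n\log n)$, then $N/\log(2N)=o(\sqrt n)$ and Theorem \ref{thm:depth} applies.
\end{proof}

Our lower bound for GWW$^*$ did not use the uniformity of the jump. It holds for every rule that places dead walkers on nodes reached by movers without looking further down the tree. Hence GWW$^*$ needs the smallest order of population among all such rules.

\section{Beyond critical trees}\label{sec:beyond}

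We now suppose that the offspring law has mean $m>1$, still with $p_0,p_\Delta>0$. We condition on $T$ being infinite and ask that the walkers reach depth $D$, where $D\to\infty$. The conditioning event has positive probability, so it suffices to make our estimates under $\P$. A method that keeps $N$ distinct nodes per level needs only order $\log D$ of them \cite{CG}. GWW does far worse, because a path of logarithmic length can capture its whole population.

\begin{theorem}\label{thm:superGWW}
If $p_1>0$, there is $c>0$ such that GWW with $N\le D^c$ walkers reaches depth $D$ with probability tending to $0$.
\end{theorem}

\begin{proof}
Choose an occupied node at any stage. With probability $p_1^hp_0$ its subtree is a path of length $h$, and we condition on this. Let $A$ be the current number of walkers on the path and let $B=N-A$. During these $h$ stages $A$ never decreases.

Suppose that $B\ge1$. The number of walkers at leaves has mean $p_0B$ and is at most $B$, so it is at least $p_0B/2$ with probability at least $p_0/2$. In that case the path gains a binomial number of walkers, with mean at least $p_0AB/(2N)\ge p_0\min(A,B)/4$. By the Paley--Zygmund inequality, the gain is at least half of its mean with probability at least $c$. Such a gain divides $B/A$ by at least $1+p_0/8$.

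After $h$ stages we therefore have $\P(B\ge1)\le N\E[B/A]\le N^2(1-c)^h$. This is at most $\frac12$ for some $h\le C\log(2N)$. So from every state GWW halts within $h+1$ stages with probability at least $(2N)^{-C}$. Applying this to $\lfloor D/(h+1)\rfloor$ consecutive blocks proves the theorem.
\end{proof}

For SSMC a path is harmless, but a complete $\Delta$-ary subtree grows faster than the rest of the tree and draws walkers away from it. This effect determines the exponent. Let
\[
\beta=\frac{\log m}{\log\Delta}\in(0,1).
\]
Fix $\alpha>1/\beta$, let $\alpha'=\alpha/(\alpha-1)$, and let $\|\eta_t\|$ be the $\ell^\alpha$ norm of $(\eta(x))_{x\in V_t}$. The following lemma is proved in Appendix \ref{app:norm}.

\begin{lemma}\label{lem:norm}
There is $\rho<1$ such that the following holds for SSMC when $N$ is large. Let $N^{1/\alpha}\log^2N\le J\le N$. Given $\F_t$, if stage $t$ is reached and $\|\eta_t\|\le J$, then stage $t+1$ is reached and $\|\eta_{t+1}\|\le\rho J$, except with probability at most $Ce^{-cJ}+Ce^{-c(N/J)^{\alpha'}}$.
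\end{lemma}

\begin{theorem}\label{thm:superSSMC}
Fix $\epsilon_0>0$. Given that $T$ is infinite, the probability that SSMC reaches depth $D$ tends to $1$ if $N\ge(\log D)^{2-\beta+\epsilon_0}$, and tends to $0$ if $N\le(\log D)^{2-\beta-\epsilon_0}$.
\end{theorem}

\begin{proof}
For the first claim, choose $\alpha>1/\beta$ with $2-1/\alpha<2-\beta+\epsilon_0$. Put $\chi=1/(2-1/\alpha)$ and $J_*=\max\{N^\chi,N^{1/\alpha}\log^2N\}$. Since $(1-\chi)\alpha'=\chi$, both $J_*$ and $(N/J_*)^{\alpha'}$ are at least $N^\chi$ for large $N$. Also $N^\chi/\log D\to\infty$.

Fix a small $\zeta>0$. For fixed $t$, given the tree down to depth $t$, the law of large numbers shows that $\eta(x)/N\to1/Z_t$ in probability for each $x\in V_t$. Thus $\|\eta_t\|/N\to Z_t^{-1/\alpha'}$. Since $Z_t\to\infty$ on survival, there is a fixed $t_0$ such that, for large $N$, either $Z_{t_0}=0$ or stage $t_0$ is reached with $\|\eta_{t_0}\|\le\zeta N$, except with probability $\zeta$. At stage $t_0+i$ apply Lemma \ref{lem:norm} with $J=\max\{\zeta\rho^iN,J_*\}$. The probability that $T$ is infinite and depth $D$ is not reached is at most
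\[
\zeta+C\sum_{i\ge0}\exp\big(-c(\zeta\rho^i)^{-\alpha'}\big)+CDe^{-cN^\chi}.
\]
Let $D\to\infty$ and then $\zeta\to0$.

For the second claim we may assume that $N$ is large, since each stage halts with probability at least $p_0^N$. Fix a small $\epsilon\in(0,1-\beta)$ and let $R=\Delta^h$ be the least power of $\Delta$ with $R^{2-\beta}\ge N^{1+\epsilon}$. Then $\sqrt N\le R=o(N)$. Call an event \emph{cheap} if its conditional probability given the past is at least $e^{-CR\log N}$. We will show that, from any state, it is cheap to halt within $C\log N$ stages. For small $\epsilon$ we have $R\log N=o(\log D)$, so the claim then follows by considering consecutive blocks.

First, it is cheap to gather $R$ walkers on one node. If no node has that many, choose an occupied node $o$ and at most $R$ other nodes that together hold at least $R$ walkers. Require that $o$ has $\Delta$ children, that the other chosen nodes are leaves, and that $R$ of their walkers copy a specified walker from $o$. This has probability at least $p_\Delta p_0^RN^{-R}$.

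Now suppose that a node holds $j\ge R$ walkers, and mark $R$ of them. Condition on the cheap event that the $h$ levels below this node form a complete $\Delta$-ary tree and that the marked walkers always choose the first child. During these stages $\Gamma_t=\Delta$, and no walker in this subtree dies. Let $A_i\ge R$ and $B_i$ be the numbers of walkers inside and outside the subtree after $i$ stages.

The number $b$ of outside movers in the next stage has conditional mean $(m/\Delta)B_i$. Given the moves, $B_{i+1}$ has mean $Nb/(A_i+b)$, and $A_{i+1}$ is a sum of independent indicators with mean $NA_i/(A_i+b)\ge R$. Let $G$ be the event that, at each of the $h$ stages, $A_{i+1}$ is at least $1-1/h$ times this mean. The Chernoff bound gives $\P(G^c)\le he^{-R/(2h^2)}\le\frac14$. Conditioning one stage at a time, and using $m^h=R^\beta$,
\[
\E\left[\frac{B_h}{A_h};\,G\right]\le\left(1-\frac1h\right)^{-h}\left(\frac m\Delta\right)^h\frac Nj\le\frac{4R^{\beta-1}N}{j}.
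\]
So with probability at least $\frac12$,
\begin{equation}\label{eq:outside}
B_h\le16N^2R^{\beta-1}/j\le16N^{1-\epsilon}R/j.
\end{equation}

Assume \eqref{eq:outside}. If $B_h\le R$, then at most $2R$ nodes are occupied, and it is cheap to make them all leaves. If $B_h>R$, require instead that the node holding the marked walkers has $\Delta$ children and that the other $R-1$ bottom nodes of the subtree are leaves. This too is cheap. One of those $\Delta$ children receives a fraction at least $R/(\Delta(R+B_h))\ge R/(2\Delta B_h)$ of all movers. By \eqref{eq:outside}, its expected population after copying is at least $N^\epsilon j/(32\Delta)$. By the Chernoff bound it holds at least $N^{\epsilon/2}j$ walkers with probability at least $\frac12$.

Thus, within $h+1$ stages, it is cheap either to halt or to multiply $j$ by $N^{\epsilon/2}$. Since $j\le N$, the second outcome can occur at most $2/\epsilon$ times. This completes the proof.
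\end{proof}

For example, take independent bond percolation with parameter $s\in(\frac12,1)$ on the infinite binary tree. To reach depth $D$ in an infinite root cluster, SSMC needs $(\log D)^{1+\log_2(1/s)+o(1)}$ walkers, while GWW needs at least a power of $D$. We have not determined the best power.

\appendix
\section{Additional material}

\subsection{Proof of Lemma \ref{lem:pi}}\label{app:pi}

Let $w$ be the weight of Section \ref{sec:SSMC} for $g(d)=1/d$, and set
\[
h=\lceil\log^2n\rceil,\qquad z=\log^8n,\qquad j=\lfloor\tfrac14\log_\Delta n\rfloor .
\]
The values of $\pi$ on $V_t$ depend only on the tree down to depth $t$. The \emph{heaviest} node of a level is the first one that maximizes $\pi$. We claim that the following hold for all $t\le n$, with $\P_n$-probability tending to $1$.
\begin{enumerate}
\item[(i)] If $y\in V_{t+h}$ descends from $x\in V_t$, then $w(y)/w(x)\le1/n$.
\item[(ii)] $Z_{t+1}\le Z_t+\sqrt{Z_t}\log n$.
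\item[(iii)] If $Z_t\ge1$ and $\pi\le\log^{-2}n$ on $V_t$, then $\lambda_t\ge p_0/2$.
\item[(iv)] If $1\le Z_s\le z$ for all $s\in[t,t+j]$, then for some $s\in[t,t+j)$ the heaviest node of $V_s$ is a leaf.
\end{enumerate}

Under $\P$, the sum of the ratios in (i) over all such pairs $x,y$ has mean $(1-p_0)^h$. So Markov's inequality for (i), and Hoeffding's inequality for (ii) and (iii), bound the total probability that one of these fails by $Cn^2e^{-c\log^2n}$. This is still $o(1)$ after division by $\P(|T|=n)$.

For (iv), let $G(i,u)$ be the probability that some level has exactly $i$ nodes and exactly $u$ nodes above it, where $1\le i\le z$. There is at most one such level. By \eqref{eq:classical}, a forest of $i\le z$ trees has at most $Cz^3$ nodes with probability at least $\frac12$. Hence
\[
G(i,u)\le2\,\P(u<|T|\le u+Cz^3)\le Cz^3(u+1)^{-3/2}.
\]
Given the tree down to that level $t$, (iv) fails at $t$ with probability at most $(1-p_0)^j$. We sum over $i$ and $u$, over the value $i'\le z$ of $Z_{t+j}$, and over the number $r\le jz$ of nodes in levels $t,\dots,t+j-1$:
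\[
\P(\text{(iv) fails},\ |T|=n)\le(1-p_0)^j\sum_{i,i',r}\ \sum_{u<n-r}G(i,u)F(i',n-r-u)\le C(1-p_0)^jjz^7n^{-3/2}.
\]
Here we used $\sum_{0\le u<k}(u+1)^{-3/2}(k-u)^{-3/2}\le Ck^{-3/2}$. Since $(1-p_0)^j\le Cn^{-c}$, the claim follows.

Now assume (i)--(iv) and take $n$ large. Suppose first that $Z_t>z$. By (ii), $\sqrt{Z_s}$ grows by at most $\frac12\log n$ per level. Thus $t>h+1$ and $Z_s\ge z/2$ for $t-h-1\le s\le t$. Iterating \eqref{eq:pi} through $h$ levels and using (i), we find that
\[
\pi\le1/n+2h/z\le\log^{-2}n\quad\text{on }V_{t-1}\cup V_t.
\]
By (iii), both $\lambda_{t-1}$ and $\lambda_t$ are at least $p_0/2$. In particular $\pi\ge p_0/(2W)$ on $V_t$.

Suppose next that $1\le Z_t\le z$. We find $s\in[t-j,t]$ such that $\pi\ge z^{-2}$ on $V_s$. If $t\le j$, take $s=0$. If some level in $[t-j,t)$ has more than $z$ nodes, let $s-1$ be the last such level. Then $\lambda_{s-1}\ge p_0/2$ by the previous paragraph. In the remaining case, (iv) provides a level $s-1\in[t-j,t)$ with $\lambda_{s-1}\ge1/z$. In both of the last two cases $Z_s\le z$, so \eqref{eq:pi} gives $\pi\ge z^{-2}$ on $V_s$. Each further level costs at most a factor $\Delta$. Therefore $\pi\ge\Delta^{-j}z^{-2}\ge n^{-1/2}$ on $V_t$. \qed

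\subsection{Proof of Lemma \ref{lem:norm}}\label{app:norm}

Since $\Delta^{1/\alpha}<m$, we can fix $\epsilon>0$ with
\[
\rho_0=\frac{(1+\epsilon)^2\Delta^{1/\alpha}}{(1-\epsilon)^3m}<1.
\]
We first count the movers. Define $b$ by $J^\alpha/b^{\alpha-1}=\epsilon N$, so that $N/b=c(N/J)^{\alpha'}$. The nodes with $\eta(x)>b$ hold at most $\epsilon N$ walkers, and the remaining nodes have $\sum\eta(x)^2\le bN$. By Hoeffding's inequality, $\sum_x\eta(x)d(x)\ge(1-\epsilon)^2mN$ except with probability $e^{-cN/b}$. On this event the algorithm does not halt. Given the offspring numbers, $M_t$ is a sum of independent indicators with mean $\sum_x\eta(x)d(x)/\Gamma_t$. So, except with further probability $e^{-cN}$,
\begin{equation}\label{eq:movers}
M_t\ge(1-\epsilon)^3mN/\Gamma_t.
\end{equation}

Next, suppose that $N$ items are independently either discarded or placed in one of at most $\Delta N$ bins, and let $X$ be the vector of bin counts. Choose $\theta>0$ with $e^\theta-1\le(1+\epsilon)\theta$, and set $X'_y=X_y-(1+\epsilon)\E X_y-\theta^{-1}\log N$. The number of items in a set $S$ of bins is a sum of independent indicators, so $\E\exp(\theta\sum_{y\in S}X'_y)\le N^{-|S|}$. Summing over $S$,
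\[
\E\exp\Big(\theta\sum_y(X'_y)_+\Big)\le(1+1/N)^{\Delta N}\le e^\Delta.
\]
Fix $\delta>0$. For large $N$ we have $\theta^{-1}(\Delta N)^{1/\alpha}\log N\le\delta J$. Therefore, except with probability $e^{\Delta-\theta\delta J}$,
\begin{equation}\label{eq:bins}
\|X\|\le(1+\epsilon)\|\E X\|+2\delta J.
\end{equation}

We apply \eqref{eq:bins} twice, with the children of occupied nodes as bins. Given the offspring numbers, the vector $a$ of arriving movers has $\|\E a\|\le\Delta^{1/\alpha}J/\Gamma_t$. Given the moves, $\eta_{t+1}$ has mean $Na/M_t$. Together with \eqref{eq:movers}, this gives $\|\eta_{t+1}\|\le(\rho_0+C\delta)J$, where $C$ does not depend on $\delta$. It remains to take $\delta$ so small that $\rho=\rho_0+C\delta<1$. \qed

\end{document}
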